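# THE PRICE OF RECURSIVE ROBUST DESIGNS FOR UNCERTAIN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how much robustness is lost when the one-multiplier solution of the regularized min-max least-squares problem is extended to $T$ stages. The models are linear, with one norm-bounded factored perturbation per stage that may vary freely in time. The benchmark is the best nonlinear causal strategy. Allowing a factor of two in cost, the linear multiplier design loses a worst-case factor in uncertainty radius of order $T^{1/3}$ for state feedback and $T$ for state estimation when data and perturbations are real. The orders are $T^{1/4}$ and $T^{1/2}$ when they are complex. The constants do not depend on any dimension. Unless P = NP, no polynomial-time test of the optimal cost improves any of the four exponents. For feedback from partial measurements, linear strategies can lose a factor exponential in $T$, and testing within any finite factor is NP-hard. The main tool is a dimension-free bound on the time that Brownian motion takes to leave a sequence of thin cones.

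**Key words.** Least-squares, regularization, robustness, Riccati recursion, nonlinear feedback, semidefinite relaxation, exit time.

**AMS subject classifications.** 90C47, 93B35, 93E11, 90C22, 60J65, 68Q17.

## 1. INTRODUCTION.

Robust estimators and controllers are often built from problems of the form

$$\min_x\max_{\|y\|\le\phi(x)}\left[x^TQx+(Ax-b+Hy)^TW(Ax-b+Hy)\right].\tag{1.1}$$

Sayed, Nascimento, and Cipparrone [1], extending [2, 3], showed that a single multiplier solves (1.1) exactly. For factored uncertainties, $\phi(x)=\|E_ax-E_b\|$, the solution is that of a regularized least-squares problem with corrected weights. Their motivation was on-line estimation and control [4, 5], where a game of this kind is played at every time instant.

Exactness does not survive this repetition. Each perturbation changes the state, and the state determines how large later perturbations may be. One multiplier per stage still gives a tractable design with a guaranteed cost, as in [6, 7], but it is not clear how far that design is from the best possible one.

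Earlier work answers neighboring questions. If the uncertainty is enlarged so that it obeys only an integral quadratic constraint, multipliers are lossless and nonlinear controllers give no advantage [8]. For pointwise bounds, Blanchini and Megretski [9] showed by example that nonlinear feedback can succeed where linear feedback fails. The matrix cube theorem [10] gives constant factors, but its benchmark is the best quadratic certificate rather than the true game. Mannini and Rawlings [11] use stagewise multipliers for disturbances whose bounds are independent of the state, under a range condition on the disturbance matrix. Hardness results for related robustness problems are surveyed in [12]. We know of no published result that determines the loss against all nonlinear strategies as a function of the horizon.

This paper determines that loss for state feedback and for estimation. We ask for the factor $R$ such that the cost certified by the multiplier design at radius $\rho$ is always at most twice the optimal cost at radius $R\rho$. The orders of $R$ are as follows.

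| Problem | Real case | Complex case |
|---|---|---|
| State feedback | $T^{1/3}$ | $T^{1/4}$ |
| State estimation | $T$ | $T^{1/2}$ |
| Measurement feedback | at least exponential | at least exponential |

The upper bounds are Theorems 3.3 and 3.4, and Theorem 4.1 shows that they are attained. Theorem 4.2 shows that the four exponents cannot be improved by any polynomial-time test of the optimal cost unless P = NP. Theorem 4.3 treats the last row. In particular, the usual duality between estimation and control does not extend to the price of robustness. We also obtain a converse to the small-gain theorem for state feedback (Theorem 3.5).

The estimation bound adapts the Gaussian rounding of Luo, Sidiropoulos, Tseng, and Zhang [13], where the same contrast between real and complex data appears for static quadratic programs. The state-feedback bound requires more: the rounded vector must be corrected over time, without bias, as new constraints arrive. We use stopped Brownian motion for this purpose; see [14] for another use of Brownian motion in rounding. Our estimate of the accumulated correction was suggested by the one-dimensional comparison of spread and second moment in the solution of the maximum overhang problem [15]. The technical proofs are collected in the appendices.

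## 2. PROBLEM FORMULATION.

All data, signals, and perturbations have entries in $\mathbb K=\mathbb R$ or $\mathbb C$. Put

$$d=\dim_{\mathbb R}\mathbb K,\qquad p=d+2.$$

The symbol $*$ denotes conjugate transposition, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\|x\|_P^2=x^*Px$. Gaussian vectors have mean zero and are circular when $\mathbb K=\mathbb C$. A standard one has covariance $I$.

For $0\le t<T$, consider the model

$$x_{t+1}=A_tx_t+B_tu_t+H_ty_t,\qquad z_t=E_tx_t+F_tu_t,\qquad x_0=Nv,\tag{2.1}$$

$$y_t=S_tz_t,\qquad \|S_t\|\le\rho .\tag{2.2}$$

Thus $[\,\delta A_t\ \ \delta B_t\,]=H_tS_t[\,E_t\ \ F_t\,]$, and (2.2) amounts to $\|y_t\|\le\rho\|z_t\|$. The dimensions are arbitrary and may vary with $t$. The cost is

$$J=\sum_{t=0}^T\|e_t\|^2,\qquad e_t=C_tx_t+D_tu_t\ \ (t<T),\qquad e_T=C_Tx_T .$$

A *strategy* chooses $u_t$ as a Borel function of the measurements $M_0x_0,\dots,M_tx_t$. Its *gain* at radius $\rho$ is the least $\gamma$ such that $J\le\gamma\|v\|^2$ for all $v$ and all perturbations (2.2). Let $V(\rho)$ be the infimum of the gain over all strategies.

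The *multiplier design* looks for a linear strategy and scalars $\lambda_t\ge0$ such that

$$J+\sum_{t=0}^{T-1}\lambda_t\left(\rho^2\|z_t\|^2-\|y_t\|^2\right)\le\gamma\|v\|^2\tag{2.3}$$

for all $v$ and all unconstrained $y_0,\dots,y_{T-1}$ in (2.1). Let $\bar V(\rho)$ be the infimum of the attainable $\gamma$. Both functions are nondecreasing, and $V\le\bar V$.

**2.1. A Special Case: State Feedback.** Here $M_t=I$. If $N$ is a single column, then by homogeneity $V(\rho)$ is the min-max cost from the known initial state $N$. Affine terms can then be carried by a constant state component.

For example, take $T=1$, $N=1$, and

$$A_0=-b,\quad B_0=A,\quad H_0=H,\quad E_0=-E_b,\quad F_0=E_a,$$

$$C_0=0,\quad D_0=Q^{1/2},\quad C_1=W^{1/2}.$$

Then $V(1)$ is the value of (1.1) with factored uncertainties.

**2.2. A Special Case: State Estimation.** Here $B_t=0$, $F_t=0$, $D_t=-I$, and $C_T=0$, while $M_t$ is arbitrary. The decision $u_t$ is a causal estimate of $C_tx_t$. By enlarging the state, one can include the process and measurement noises in $v$. The gain is then the worst ratio of error energy to noise and initial-state energy, and (2.3) is a robust $\mathcal H_\infty$ filter design of the type studied in [7].

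## 3. PERFORMANCE OF THE MULTIPLIER DESIGN.

We compare the design at radius $r=\epsilon\rho>0$ with the true game at radius $\rho$. Sections 3.1–3.4 concern state feedback.

**3.1. The Minimization Problem.** Start from $P_T=C_T^*C_T$ and define, backwards in time,

$$\widehat P_{t+1}=P_{t+1}+P_{t+1}H_t\left(\lambda_tI-H_t^*P_{t+1}H_t\right)^{-1}H_t^*P_{t+1},$$

$$\|x\|^2_{P_t}=\min_u\left[\|C_tx+D_tu\|^2+\lambda_tr^2\|E_tx+F_tu\|^2+\|A_tx+B_tu\|^2_{\widehat P_{t+1}}\right].\tag{3.1}$$

Each step is the corrected least-squares problem of [1]. Call $\lambda$ *admissible* if $\lambda_t>\|H_t^*P_{t+1}H_t\|$ at every step, and put $G(\lambda)=\|N^*P_0N\|$. For admissible $\lambda$,

$$\|x\|^2_{\widehat P_{t+1}}=\max_y\left[\|x+H_ty\|^2_{P_{t+1}}-\lambda_t\|y\|^2\right].\tag{3.2}$$

Hence a linear minimizer $u_t=K_tx_t$ of (3.1) satisfies, for all $x_t$ and $y_t$,

$$\|e_t\|^2+\lambda_t\left(r^2\|z_t\|^2-\|y_t\|^2\right)+\|x_{t+1}\|^2_{P_{t+1}}\le\|x_t\|^2_{P_t}.\tag{3.3}$$

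Summing over $t$ gives $\bar V(r)\le G(\lambda)$.

**3.2. The Dual Problem.** Appendix A formulates the search over the reciprocals $1/\lambda_t$ as a semidefinite program and proves the following.

LEMMA 3.1. *The value $\widehat V$ of that program satisfies $\inf_\lambda G(\lambda)\le\widehat V$. Moreover, there are nested coordinate projections $\pi_0\le\dots\le\pi_T=I$ on some $\mathbb K^n$, and matrices $\Psi_t=\Psi_t\pi_t$, $\Theta_t=\Theta_t\pi_t$, $\Gamma_t=\Gamma_t\pi_t$, such that $\Psi_T=C_T^*\Gamma_T$ and, for $t<T$,*

$$\begin{aligned}\Psi_t&=A_t^*\Psi_{t+1}\pi_t+E_t^*\Theta_t+C_t^*\Gamma_t,\\ 0&=B_t^*\Psi_{t+1}\pi_t+F_t^*\Theta_t+D_t^*\Gamma_t,\end{aligned}\tag{3.4}$$

$$\|\Theta_t\|_F\le r\|H_t^*\Psi_{t+1}\|_F,\qquad\sum_{j=0}^T\|\Gamma_j\|_F^2\le1,\qquad\|N^*\Psi_0\|_F^2=\widehat V.\tag{3.5}$$

These matrices give lower bounds on the cost as follows.

LEMMA 3.2. *Let $\{\mathcal F_t\}$ be a filtration. Let $\xi_0,\dots,\xi_T$ be random vectors such that $\pi_t\xi_t$ is $\mathcal F_t$-measurable and*

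$$\mathbb E[\xi_{t+1}\mid\mathcal F_t]=\pi_t\xi_t,\qquad\mathbb E\,\xi_0\xi_0^*=I,\qquad\mathbb E\,\xi_t\xi_t^*\le\mu I.\tag{3.6}$$

*Consider a square-integrable trajectory of (2.1) with $v=N^*\Psi_0\xi_0$, with $x_t,u_t$ adapted, and with*

$$\mathbb E\,(H_t^*\Psi_{t+1}\xi_{t+1})^*y_t=\mathbb E\,(\Theta_t\xi_{t+1})^*z_t\qquad(t<T).\tag{3.7}$$

*If $\mathbb EJ\le\gamma\,\mathbb E\|v\|^2$ with $\gamma\ge0$, then $\widehat V\le\mu\gamma$.*

*Proof.* Use (3.7), condition on $\mathcal F_t$, and apply (3.4):

$$\begin{aligned}\mathbb E\,\xi_{t+1}^*\Psi_{t+1}^*x_{t+1}&=\mathbb E\,\xi_{t+1}^*\left[\Psi_{t+1}^*(A_tx_t+B_tu_t)+\Theta_t^*z_t\right]\\&=\mathbb E\,\xi_t^*\left[\Psi_t^*x_t-\Gamma_t^*e_t\right].\end{aligned}$$

Also $\mathbb E\,\xi_0^*\Psi_0^*x_0=\mathbb E\|v\|^2=\widehat V$. Summation and the Cauchy–Schwarz inequality give

$$\widehat V=\sum_{t=0}^T\mathbb E\,(\Gamma_t\xi_t)^*e_t\le(\mu\,\mathbb EJ)^{1/2}\le(\mu\gamma\widehat V)^{1/2}.\qquad\square$$

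As a first use, let a linear strategy satisfy (2.3) at radius $r$. Take every $\xi_t$ equal to one standard Gaussian vector $\xi$, let $\mathcal F_t=\sigma(\pi_t\xi)$, and put

$$y_t=\frac{\mathbb E\,(\Theta_t\xi)^*z_t}{\|H_t^*\Psi_{t+1}\|_F^2}\,H_t^*\Psi_{t+1}\xi,$$

with $y_t=0$ if the denominator vanishes. Then (3.7) holds, and (3.5) gives $\mathbb E\|y_t\|^2\le r^2\mathbb E\|z_t\|^2$. Averaging (2.3) shows that Lemma 3.2 applies with $\mu=1$. Thus $\widehat V\le\bar V(r)$, and therefore

$$\bar V(r)=\inf_\lambda G(\lambda)=\widehat V.\tag{3.8}$$

**3.3. The Maximization Problem.** The opponent just used respects the uncertainty bound only in mean square. We now construct one that respects it on every trajectory. Assume $\epsilon\le1/2$.

First we select an optimal strategy for the designer. Put $V_T(x)=\|C_Tx\|^2$ and $V_t(x)=\inf_uW_t(x,u)$, where

$$W_t(x,u)=\|C_tx+D_tu\|^2+\max_{\|S\|\le\rho}V_{t+1}\big(A_tx+B_tu+H_tS(E_tx+F_tu)\big).$$

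By induction these functions are squares of seminorms, so the infimum is attained. The minimizer of least norm is a Borel function of $x$. It is orthogonal to the null space of $W_t(0,\cdot)$ and satisfies $W_t(0,u)\le4W_t(x,0)$, so it grows at most linearly in $x$. This strategy guarantees $J\le V_0(x_0)$, and no strategy guarantees less. Its gain is therefore $V(\rho)$.

Next introduce the open cones

$$\Omega_t=\left\{\xi:\ \|\Theta_t\xi\|>\rho\|H_t^*\Psi_{t+1}\xi\|\right\}.$$

Let $w(s)$ be a standard Brownian motion in $\mathbb K^n$, started from an independent standard Gaussian vector. Define

$$\tau_0=0,\qquad\tau_{t+1}=\inf\{s\ge\tau_t:\ w(s)\notin\Omega_t\},\qquad\xi_t=w(\tau_t).\tag{3.9}$$

By (3.5) and Lemma B.1, each nonempty cone satisfies the hypotheses of Lemma B.2 with $\kappa_t\le\frac43\epsilon^p\le\frac16$. For $\kappa\le\frac16$,

$$\frac12\log\frac{1+2\kappa}{1-2\kappa}\le\frac{2\kappa}{1-4\kappa^2}\le\frac94\kappa .$$

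Lemma B.2 and optional stopping therefore give

$$\mathbb E\,\xi_t\xi_t^*=(1+\mathbb E\tau_t)I\le\exp(3T\epsilon^p)\,I.$$

Let $\mathcal F_t=\sigma(\pi_0\xi_0,\dots,\pi_t\xi_t)$. Membership in $\Omega_0,\dots,\Omega_{t-1}$ depends only on $\pi_t\xi$. Hence $\tau_t$ and $\mathcal F_t$ are determined by the path $\pi_tw$. Changing the sign of the path $(I-\pi_t)w$ preserves the law of $w$, so $\mathbb E[\xi_t\mid\mathcal F_t]=\pi_t\xi_t$. Since $\{\xi_t\}$ is a martingale in the full stopped Brownian filtration, (3.6) follows with $\mu=\exp(3T\epsilon^p)$.

The opponent plays $v=N^*\Psi_0\xi_0$ and

$$S_t=\frac{(H_t^*\Psi_{t+1}\xi_{t+1})(\Theta_t\xi_{t+1})^*}{\|H_t^*\Psi_{t+1}\xi_{t+1}\|^2},$$

with $S_t=0$ if the denominator vanishes. Because $\xi_{t+1}\notin\Omega_t$, we have $\|S_t\|\le\rho$, and (3.7) holds even without expectations. The matrix $S_t$ is $\mathcal F_{t+1}$-measurable. Against the optimal strategy, the trajectory is thus adapted and square-integrable, and $J\le V(\rho)\|v\|^2$. All hypotheses of Lemma 3.2 hold.

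**3.4. Statement of the Result for State Feedback.** Together with (3.8), this proves the following.

THEOREM 3.3 (State Feedback). *For every state-feedback problem, every $\rho>0$, and every $0<\epsilon\le1/2$,*

$$\bar V(\epsilon\rho)\le\exp(3T\epsilon^p)\,V(\rho),$$

*where $p=3$ in the real case and $p=4$ in the complex case. In particular,*

$$V(\rho)\le\bar V(\rho)\le2V\big(2T^{1/p}\rho\big).$$

*The value $\bar V$ is approached by the memoryless linear feedbacks obtained from (3.1).*

**3.5. State Estimation.** An estimator may observe the opponent's corrections and use them to infer hidden quantities, so we now round only once.

THEOREM 3.4 (State Estimation). *For every estimation problem, every $\rho>0$, and every $0<\epsilon<1$,*

$$\left(1-\sqrt{18T\epsilon^d}\right)\bar V(\epsilon\rho)\le V(\rho).$$

*In particular, $V(\rho)\le\bar V(\rho)\le2V\big((72T)^{1/d}\rho\big)$.*

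*Proof.* The states are fixed linear functions of $\omega=(v,y_0,\dots,y_{T-1})$. Let $\mathcal Z$ be the set of covariance matrices of $\omega$ for which

$$\mathbb E\|v\|^2\le1,\qquad\mathbb E\|y_t\|^2\le r^2\,\mathbb E\|z_t\|^2\quad(t<T).$$

Since $z_t$ depends only on $v,y_0,\dots,y_{t-1}$, this convex set is compact.

For a linear filter $K$, write $J=\omega^*J_K\omega$. Inequality (2.3) is strictly feasible with $\gamma\gg\lambda_0\gg\dots\gg\lambda_{T-1}\gg1$. By semidefinite duality, the infimum of $\gamma$ is $\max_{Z\in\mathcal Z}\operatorname{tr}(J_KZ)$. This trace is convex in $K$ and linear in $Z$, so the minimax theorem gives

$$\bar V(r)=\max_{Z\in\mathcal Z}\ \min_K\ \operatorname{tr}(J_KZ).\tag{3.10}$$

Let $\omega$ be Gaussian with a maximizing covariance. Write $\mathbb E_t$ for expectation conditional on the measurements up to time $t$, and put $\tilde e_t=C_tx_t-\mathbb E_tC_tx_t$. Gaussian conditional means are linear, so $\sum_t\mathbb E\|\tilde e_t\|^2=\bar V(r)$.

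Let $\mathcal G$ be the set of $\omega$ with $\|y_t\|\le\rho\|z_t\|$ for all $t$. By Lemma B.1, its complement has probability at most $3T\epsilon^d$.

Fix any filter and any $t$. The reflection $\omega'=2\mathbb E_t\omega-\omega$ has the same law as $\omega$ and gives the same measurements up to time $t$. Hence $e_t(\omega)-e_t(\omega')=2\tilde e_t$, and

$$\|e_t(\omega)\|^2+\|e_t(\omega')\|^2\ge2\|\tilde e_t\|^2.$$

The Gaussian bound $\mathbb E\|\tilde e_t\|^4\le3(\mathbb E\|\tilde e_t\|^2)^2$ and the Cauchy–Schwarz inequality now give

$$\mathbb E\,1_{\mathcal G}(\omega)\|e_t\|^2\ge\mathbb E\,1_{\mathcal G}(\omega)1_{\mathcal G}(\omega')\|\tilde e_t\|^2\ge\left(1-\sqrt{18T\epsilon^d}\right)\mathbb E\|\tilde e_t\|^2.$$

The sum of the left sides over $t$ is at most the gain of the filter at radius $\rho$. $\square$

**3.6. An Application: Robust Stabilization.** For constant models, a decay rate can take the place of the horizon.

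THEOREM 3.5. *Let $A,B,H,E,F$ be constant. Suppose that some state-feedback strategy achieves $\|x_t\|^2\le c_0\exp(-\alpha t)\|x_0\|^2$ for all $t$, all $x_0$, and all perturbations of radius $\rho$. Let $0<\epsilon\le1/2$, $0<\beta<\alpha-3\epsilon^p$, and $r=\epsilon\rho$. Then there are $K$, $P>0$, and $\lambda>0$ such that, for all $x,y$,*

$$\|(A+BK)x+Hy\|_P^2+\lambda\left(r^2\|(E+FK)x\|^2-\|y\|^2\right)\le\exp(-\beta)\|x\|_P^2.\tag{3.11}$$

Thus a constant linear feedback passes the small-gain test at a radius of order $\min(1,\alpha^{1/p})\rho$.

*Proof.* Take $N=I$ and $J=\|x_T\|^2$. For large $T$, Theorem 3.3 gives a solution of (3.3) with $P_T=I$ and $P_0<\exp(-\beta T)I$. Keep the $K_t$ and $\lambda_t$ fixed and add a small multiple of $I$ at each backward step. By continuity we may then assume that every $P_t>0$.

Put $\Pi_t=P_t^{-1}$, $Y_t=K_t\Pi_t$, and $\nu_t=1/\lambda_t$. By Schur complements, as in [16], inequality (3.3) is equivalent to

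$$\begin{bmatrix}\Pi_t&(A\Pi_t+BY_t)^*&r(E\Pi_t+FY_t)^*\\A\Pi_t+BY_t&\Pi_{t+1}-\nu_tHH^*&0\\r(E\Pi_t+FY_t)&0&\nu_tI\end{bmatrix}\ge0.$$

Sum over $t<T$ with weights $\exp(\beta t)$, and denote the weighted sums by $\Pi,Y,\nu$. We have

$$\sum_{t<T}\exp(\beta t)\Pi_{t+1}=\exp(-\beta)\big(\Pi-\Pi_0+\exp(\beta T)I\big)\le\exp(-\beta)\Pi.$$

Reversing the equivalence gives (3.11) with $K=Y\Pi^{-1}$, $P=\exp(\beta)\Pi^{-1}$, and $\lambda=1/\nu$. $\square$

## 4. LIMITS OF TRACTABLE DESIGNS.

Consider a list of row vectors $g_1,\dots,g_m$ acting on $\mathbb K^n$, with $1\le\|g_j\|\le2$. Call it an *$\eta$-cover* if every $x$ satisfies $|g_jx|\le\eta\|x\|$ for some $j$.

For an integer $k\ge1$, let $\mathcal N_k$ consist of the rows $(1,-\zeta)$ and $(-\zeta,1)$, where $|\zeta|\le1$ and $k\zeta$ is an integer (a Gaussian integer if $\mathbb K=\mathbb C$). It has at most $18k^d$ elements. Given $(a,b)\in\mathbb K^2$, round the ratio of the smaller entry to the larger toward zero. This produces $(\alpha,\beta)\in\mathcal N_k$ with

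$$|\alpha a+\beta b|\le\frac{\sqrt2}{k}\max(|a|,|b|).\tag{4.1}$$

In particular, $\mathcal N_k$ is a $(3/k)$-cover of $\mathbb K^2$.

**4.1. A State-Feedback Model.** Let $g_t$ cycle through the list, and consider

$$x_{t+1}=x_t-u_t+g_t^*S_tu_t,\qquad x_0=v,\qquad J=\|x_T\|^2,\tag{4.2}$$

where $S_t$ is a row vector.

FACT 1. *For this model:*

(a) *If $\rho\ge1$ and the list is a $1/(2\rho)$-cover, then $V(\rho)\le\exp\left(-\lfloor T/m\rfloor/(20\rho^2)\right)$.*

(b) *If a unit vector $\xi$ has $|g_j\xi|\ge1/\rho$ for all $j$, then $V(\rho)\ge1$.*

(c) *If $n=2$, then $\bar V(\sqrt2)\ge1$.*

*Proof.* (a) Put $\vartheta=1/(10\rho^2)$. Use $u_t=\vartheta x_t$ when $|g_tx_t|\le\|x_t\|/(2\rho)$, and $u_t=0$ otherwise. The first alternative occurs in every full cycle, since the state is constant until it does. Each occurrence multiplies $\|x_t\|^2$ by at most

$$(1-\vartheta)^2+\vartheta+4\rho^2\vartheta^2\le1-\frac1{20\rho^2}.$$

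(b) The choices $v=\xi$ and $S_t=\xi^*/(\xi^*g_t^*)$ keep $\xi^*x_t=1$.

(c) Run a linear strategy from the two coordinate vectors, and collect the two trajectories as columns of $X_t,U_t,Y_t$. Choose $Y_t=(\operatorname{tr}U_t)g_t/\|g_t\|^2$. Then $\|Y_t\|_F\le\sqrt2\|U_t\|_F$, and $\operatorname{tr}X_t=2$ for all $t$. Adding the two instances of (2.3) gives $2\le\|X_T\|_F^2\le2\gamma$. $\square$

**4.2. An Estimation Model.** Let $v=(\xi,h)\in\mathbb K^n\times\mathbb K$. The vector $\xi$ is observed at time $0$. At time $j$, for $1\le j\le m<T$, the filter reads

$$h+s_jg_j\xi,\qquad|s_j|\le\rho.\tag{4.3}$$

The only cost is $|h-\hat h|^2$ at time $T-1$. This is a model of the form in Section 2.2, whose state consists of $\xi$, $h$, and the current reading.

FACT 2. *For this model:*

(a) *If the list is an $\eta$-cover, then $V(\rho)\le\rho^2\eta^2$.*

(b) *If a unit vector $\xi$ has $|g_j\xi|\ge1/\rho$ for all $j$, then $V(\rho)\ge1/2$.*

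(c) *If $n=2$, every linear filter has gain at least $1/4$ at radius $2$. This requires only $\|g_j\|\ge1$.*

*Proof.* (a) Report the reading for which $|g_j\xi|$ is smallest.

(b) Both $h=1$ and $h=-1$ are consistent with all readings being zero.

(c) Let $k_j$ be the coefficient of the $j$th reading. If $\sum_j|k_j|\le1/2$, then $(\xi,h)=(0,1)$ gives an error of at least $1/2$. Otherwise one of the two coordinate vectors $\xi$ has $\sum_j|k_j||g_j\xi|\ge1/4$. Taking $h=0$ and suitably aligned $s_j$ of modulus $2$ again gives an error of at least $1/2$. $\square$

**4.3. Statement of the Lower Bounds.**

THEOREM 4.1 (Sharpness). *There are absolute constants $c,C>0$ with the following properties.*

1. *For every $T$ and $0<\epsilon\le1/2$, there are a state-feedback problem with two states and a radius $\rho$ such that $\bar V(\epsilon\rho)\ge1$ and $V(\rho)\le2\exp(-cT\epsilon^p)$.*
2. *For every $T\ge19$, there is an estimation problem with $V(\rho)\le C\rho^2T^{-2/d}$ for all $\rho$, in which every linear filter has gain at least $1/4$ at radius $2$.*

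*Proof.* For the first part, apply Fact 1 to $\mathcal N_k$ with $\rho=\sqrt2/\epsilon$ and $k=\lceil6\rho\rceil$. Then $m\rho^2=O(\epsilon^{-p})$. For the second, apply Fact 2 to $\mathcal N_k$ with $k=\lfloor((T-1)/18)^{1/d}\rfloor$. $\square$

The second part applies however the linear filter is designed, and hence also to the filter of [5] with multipliers fixed in advance.

The real exponent in Theorem 3.5 is sharp as well. For $\rho\ge1$, take $m=\lceil\pi\rho\rceil$ and $g_t=(\cos(t\pi/m),\sin(t\pi/m))$ in (4.2). This model is time-invariant in rotating coordinates. Fact 1(a) gives a decay rate of order $\rho^{-3}$, while Fact 1(c) excludes (3.11) at $r=\sqrt2$ for every $\beta>0$.

We now turn to arbitrary algorithms. The data are rational, meaning that real and imaginary parts are rational in the complex case.

THEOREM 4.2 (Computational Optimality). *Let $\sigma=1/p$ for state feedback and $\sigma=1/d$ for estimation.*

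1. *The cases $V(1)\ge1/2$ and $V(72T^\sigma)\le1/5$ can be distinguished in polynomial time.*
2. *For every fixed rational $0<\delta<\sigma$, it is NP-hard to distinguish $V(1)\ge1/2$ from $V(T^{\sigma-\delta})\le T^{-\delta}$, on instances with $T^{-\delta}\le1/5$.*

*Proof.* Appendix A.2 shows that $\bar V(1)$ can be approximated in polynomial time. By Theorems 3.3 and 3.4, it is at least $1/2$ in the first case and at most $2/5$ in the second. This proves the first part.

For the second part, take a formula of size $L$ and the associated list of rows from Lemma C.1. Put $T=L^j$, where $j$ is a fixed integer with $j\delta\ge6$, and put $\rho=13LT^{\sigma-\delta}$. We may assume that $L$ is large.

If the formula is satisfiable, Facts 1(b) and 2(b) give $V(13L)\ge1/2$ in either model. Suppose it is unsatisfiable.

For state feedback, use $k=\lceil6\rho\rceil$. Then $m=O(L\rho^d)$, and

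$$\frac{T}{m\rho^2}\ge\frac{c\,T^{p\delta}}{L^{p+1}}\ge c\,T^{2\delta}.$$

Fact 1(a) gives $V(\rho)\le T^{-\delta}$.

For estimation, use $k=\lfloor((T-1)/(18L))^{1/d}\rfloor$. Fact 2(a) gives $V(\rho)\le CL^4T^{-2\delta}\le T^{-\delta}$.

Finally, multiply every $H_t$ by $13L$, which divides the radii by $13L$. Both constructions have size polynomial in $L$. $\square$

**4.4. Measurement Feedback.** When the designer both acts on the model and observes it only partially, no polynomial bound holds.

THEOREM 4.3 (Measurement Feedback). *For the general model of Section 2, over either field:*

1. *It is NP-hard to distinguish the case $V(\rho)=0$ for all $\rho$ from the case $V(1)\ge1/2$.*
2. *For every $k\ge1$, there is a problem with $T\le16k+4$ and $V(\rho)\le8\rho^24^{-k}$ for all $\rho$, in which every linear strategy has gain at least $1/4$ at radius $2$.*

*Proof.* In both constructions the designer observes a part $\xi$ of $v$ at time $0$ and chooses a vector $b$, which is stored in the state. The rest of the model consists of *gates*. A gate $(z',z'')$ is a pair of linear forms in $(\xi,b)$, with its own hidden component $h$ of $v$. It gives the readings $h+s'z'$ and $h+s''z''$ at two separate stages, where $|s'|,|s''|\le\rho$. It contributes $|h-\hat h|^2$ to the cost at the last decision time. If either form vanishes, the designer can recover $h$ exactly.

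*Part 1.* Take a one-in-three formula as in Appendix C, and let $\xi$ be scalar. For each variable, use the gate $(5b_j,\,5(b_j-\xi))$. For each clause $\mathcal C$, add $25|\sum_{j\in\mathcal C}b_j-\xi|^2$ to the cost.

A satisfying assignment, multiplied by $\xi$, gives zero cost at every radius. If there is none, let $\xi=1$. If some $b_j$ is at distance at least $1/5$ from both $0$ and $1$, its gate can conceal $h=\pm1$ at radius $1$, and the gain is at least $1/2$. Otherwise, rounding $b$ shows that some clause residual exceeds $2/5$, and the gain is at least $4$.

*Part 2.* Let $\xi=(\xi_1,\xi_2)$. Let $\{c_j\}$ list the numbers $\pm2^{-l}$ for $1\le l\le k$, together with their multiples by $\sqrt{-1}$ in the complex case. Thus $\sum_j|c_j|\le4$. Use the gates $(8b_{ij},\,8(b_{ij}-\xi_i))$ for $i=1,2$ and all $j$, and the final gate

$$\Big(2\big(\xi_2-\textstyle\sum_jc_jb_{1j}\big),\ \ 2\big(\xi_1-\sum_jc_jb_{2j}\big)\Big).$$

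There are at most $16k+2$ readings.

If $|\xi_2|\le|\xi_1|$, binary expansion gives $b_{1j}\in\{0,\xi_1\}$ with $|\xi_2-\sum_jc_jb_{1j}|\le\sqrt2\,2^{-k}|\xi_1|$. Take $b_{2j}=0$. The other case is symmetric. Only the final gate then has an error, and $V(\rho)\le8\rho^24^{-k}$.

For a linear strategy, each $b_{ij}$ is a linear form in $\xi$. Suppose its gain at radius $2$ is below $1/4$. Apply Fact 2(c) to one gate at a time, with all other hidden components and perturbations set to zero. It shows that in every gate one of the two forms in $\xi$ has norm below $1$. The coefficient of $\xi_2$ in each $b_{1j}$, and of $\xi_1$ in each $b_{2j}$, therefore has modulus below $1/8$. Both forms of the final gate then have norm above $1$, a contradiction. $\square$

## 5. CONCLUDING REMARKS.

A multiplier that solves one robust least-squares problem exactly becomes conservative under repetition, at a rate that depends on the designer's information and on the field of the data. For state feedback and for estimation, we found this rate up to absolute constants and showed that its exponent is optimal among polynomial-time tests unless P = NP. The hardness results concern evaluating the optimal guaranteed cost. They do not prevent a simple nonlinear rule from doing well on a particular model, as the examples show.

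All results assume factored perturbations that may change freely between stages. Constant unknown perturbations and the general convex bounds $\phi$ of [1] are not covered. For measurement feedback we have proved lower bounds only.

## Appendix A. Properties of the multiplier problem.

**A.1. Proof of Lemma 3.1.** For $0\le k\le T$, let $\mathcal L_k$ be the space of sequences $(\psi_t,\theta_t,c_t)$, with no $\theta_T$, that vanish for $t<k$ and satisfy $\psi_T=C_T^*c_T$ and

$$\psi_t=A_t^*\psi_{t+1}+E_t^*\theta_t+C_t^*c_t,\qquad0=B_t^*\psi_{t+1}+F_t^*\theta_t+D_t^*c_t\tag{A.1}$$

for $k\le t<T$. On these spaces define the forms

$$\mathsf a=\|N^*\psi_0\|^2,\qquad\mathsf n=\sum_t\|c_t\|^2,\qquad\mathsf q_t=r^{-2}\|\theta_t\|^2-\|H_t^*\psi_{t+1}\|^2,$$

and put $\ell_\nu=\mathsf n+\sum_t\nu_t\mathsf q_t$.

Suppose that all $\nu_t>0$ and that $\ell_\nu$ is positive definite on every $\mathcal L_k$. We claim that $\lambda_t=1/\nu_t$ is admissible and that

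$$\|x\|_{P_k}^2=\max_{\mathcal L_k}\left[2\operatorname{Re}\psi_k^*x-\nu_{k-1}\|H_{k-1}^*\psi_k\|^2-\ell_\nu\right],\tag{A.2}$$

where the middle term is absent for $k=0$.

For $k=T$ this is immediate. Assume it for some $k\ge1$, and substitute $x=H_{k-1}y$ with $y\ne0$. The first two terms sum to at most $\lambda_{k-1}\|y\|^2$, and $\ell_\nu>0$ except at the zero sequence. The maximum is therefore strictly below $\lambda_{k-1}\|y\|^2$, which is admissibility at stage $k-1$. Exchanging the two maxima in (3.2) gives

$$\|x\|^2_{\widehat P_k}=\max_{\mathcal L_k}\left[2\operatorname{Re}\psi_k^*x-\ell_\nu\right].$$

Insert this into (3.1), together with

$$\|e\|^2=\max_c\left[2\operatorname{Re}c^*e-\|c\|^2\right],\qquad\lambda r^2\|z\|^2=\max_\theta\left[2\operatorname{Re}\theta^*z-\frac{\|\theta\|^2}{\lambda r^2}\right].$$

The variable $u$ becomes the Lagrange multiplier of the second equation in (A.1) at time $k-1$. Maximizing a strictly concave quadratic on a subspace has no duality gap. This gives (A.2) for $k-1$ and proves the claim. At $k=0$, it shows that $G(\lambda)\le\gamma$ whenever $\mathsf a\le\gamma\ell_\nu$ on $\mathcal L_0$.

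Now define the semidefinite program

$$\widehat V=\inf\Big\{\gamma\ge0:\ \gamma\mathsf n+\sum_t\mu_t\mathsf q_t\ge\mathsf a\ \text{ on every }\mathcal L_k,\text{ for some }\mu_t\ge0\Big\}.$$

On $\mathcal L_k$, the vector $\psi_{t+1}$ is a linear function of the $c_s,\theta_s$ with $s>t$. Hence $\nu_t^0=\eta^{T-t}$ makes $\ell_{\nu^0}$ positive definite for small $\eta>0$, and the program is strictly feasible. Its value is the infimum over strictly feasible points. At each of these the claim applies with $\nu=\mu/\gamma$, so $\inf G\le\widehat V$.

Strong duality gives an attained maximum

$$\widehat V=\max\left\{\operatorname{tr}(\mathsf aZ):\ Z=\textstyle\bigoplus_kZ_k\ge0,\ \operatorname{tr}(\mathsf nZ)\le1,\ \operatorname{tr}(\mathsf q_tZ)\le0\ \ (t<T)\right\},\tag{A.3}$$

where $Z_k$ acts on $\mathcal L_k$. Factor an optimal $Z_k$ as $R_kR_k^*$, with the columns of $R_k$ in $\mathcal L_k$. For $\xi=(\xi^0,\dots,\xi^T)$, let $\Psi_t\xi,\Theta_t\xi,\Gamma_t\xi$ be the components $\psi_t,\theta_t,c_t$ of $\sum_kR_k\xi^k$. Let $\pi_t$ retain the blocks $0,\dots,t$. Then (A.1) gives (3.4), and (A.3) gives (3.5). $\square$

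**A.2. Computation.** We show that, for rational data and radius, (A.3) and (3.10) can be solved to any prescribed accuracy in polynomial time. We use the ellipsoid theorem [17]: a linear function can be approximately maximized in polynomial time over a convex body that has a polynomial-time separation oracle and known inner and outer balls of polynomial encoding length.

Separation for (A.3) is a semidefiniteness test together with linear inequalities. For (3.10), use the hypograph of the concave objective, truncated below at $-1$. An optimal $K$ is found by linear least squares and supplies a separating hyperplane.

An outer ball for (A.3) follows from $\operatorname{tr}(\ell_{\nu^0}Z)\le1$. For $\mathcal Z$, it follows by forward substitution in the constraints.

For an inner ball in (A.3), examine $t=T-1,\dots,0$. If $H_t^*\psi_{t+1}$ vanishes on the current $\mathcal L_{t+1}$, it vanishes on every $\mathcal L_k$. Feasibility then forces $\theta_t=0$ on the range of $Z$. Impose this equation on $\mathcal L_0,\dots,\mathcal L_t$ and drop the constraint. For each remaining $t$, the form $\mathsf q_t$ has negative trace on $\mathcal L_{t+1}$ and vanishes on all later spaces. Thus $Z_k=\eta^{T+1-k}I$, in rational bases, is an interior point for small $\eta$.

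For $\mathcal Z$, proceed forward and delete $y_t$ whenever $z_t$ vanishes identically in the remaining variables. A covariance with diagonal blocks $\eta I,\eta^2I,\dots$ is then an interior point.

All the bases and forms involved come from linear systems in the data and have polynomial encoding length. The same is therefore true of suitable choices of $\eta$ and of the radii.

## Appendix B. Exit from a sequence of cones.

LEMMA B.1. *Let $\xi$ be standard Gaussian. Let $Y\ne0$ and $\|X\|_F\le\epsilon\|Y\|_F$, with $\epsilon<1$. Put*

$$q(\xi)=\frac{\|X\xi\|^2-\|Y\xi\|^2}{\|Y\|_F^2-\|X\|_F^2},\qquad q_+=\max(q,0).$$

*Then $\mathbb Eq=-1$, $\ \mathbb Eq_+\le\epsilon^p/(1-\epsilon^2)$, and $\ \mathbb P(q>0)\le3\epsilon^d$.*

*Proof.* The mean is immediate. The positive eigenvalues of $q$ have a sum $a\le\epsilon^2/(1-\epsilon^2)$, and the negative ones sum to $-(1+a)$. Assume $a>0$, since otherwise there is nothing more to prove. After diagonalization,

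$$q=a\mathsf X-(1+a)\mathsf Y,\qquad q_+\le\frac{(\epsilon^2\mathsf X-\mathsf Y)_+}{1-\epsilon^2},$$

where $\mathsf X,\mathsf Y$ are convex combinations of disjoint sets of the $|\xi_i|^2$. By convexity,

$$\mathbb E(\epsilon^2\mathsf X-\mathsf Y)_+\le\mathbb E\left(\epsilon^2|\xi_1|^2-|\xi_2|^2\right)_+.$$

In the real case, the density of $\xi_2$ is at most $(2\pi)^{-1/2}$. The right side is thus at most $\frac43(2\pi)^{-1/2}\epsilon^3\,\mathbb E|\xi_1|^3=\frac{8}{3\pi}\epsilon^3$. In the complex case, the density of $|\xi_2|^2$ is at most $1$, which gives $\frac12\epsilon^4\,\mathbb E|\xi_1|^4=\epsilon^4$.

Finally, Markov's inequality and convexity give

$$\mathbb P(\mathsf Y<s)\le3\,\mathbb E\exp(-|\xi_1|^2/s)=3\left(1+\tfrac{2}{ds}\right)^{-d/2}\le3s^{d/2}.$$

Take $s=\epsilon^2\mathsf X$, and use independence and $\mathbb E\mathsf X^{d/2}\le1$. $\square$

After the first exit in (3.9), the stopped vector is no longer Gaussian, and its law may concentrate inside a later cone. The next lemma shows that Gaussian averages nevertheless control the total time.

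LEMMA B.2. *Let $\Omega_t=\{q_t>0\}$, where each $q_t$ is a quadratic form with $\mathbb Eq_t(w(0))=-1$ and $\kappa_t=\mathbb E\,q_t(w(0))_+<1/2$. Then the times (3.9) satisfy*

$$1+\mathbb E\tau_T\le\prod_{t=0}^{T-1}\left(\frac{1+2\kappa_t}{1-2\kappa_t}\right)^{1/2}.$$

*Proof.* In the complex case, $\sqrt2\,w$ is a standard real process of twice the dimension and has the same exit times. We may therefore work in $\mathbb R^n$. Empty cones may be omitted. Let $\varphi$ be the standard Gaussian density, and write $\langle f\rangle=\int f\varphi$.

*Step 1: an energy form.* Let $\mathcal S$ be the set of continuous, even, subharmonic functions that are homogeneous of degree two. Such a function has a locally square-integrable gradient, and its Laplacian is a Radon measure. By homogeneity, both grow polynomially. For $f,g\in\operatorname{span}\mathcal S$, define

$$\mathcal E(f,g)=-\tfrac12\int g\varphi\,d(\Delta f)=\tfrac12\langle\nabla f\cdot\nabla g\rangle-\langle fg\rangle .$$

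The equality follows by mollifying and truncating $g\varphi$, integrating by parts, and using $x\cdot\nabla f=2f$. In particular, $\mathcal E$ is symmetric.

An even function has no Hermite component of degree one, so $\langle\|\nabla f\|^2\rangle\ge2(\langle f^2\rangle-\langle f\rangle^2)$. Consequently,

$$\mathcal E(f,f)\ge-\langle f\rangle^2,\qquad\Phi(f):=\mathcal E(f,f)+2\langle f\rangle^2\ge\langle f\rangle^2.\tag{B.1}$$

*Step 2: one exit preserves $\mathcal S$.* Drop the index $t$. Let $W$ be Brownian motion from the origin, and let $\tau_x$ be the first time $s\ge0$ at which $x+W_s\notin\Omega$.

Since $\Delta q=-2$, the process $q(x+W_s)+s$ is a martingale. For $x\in\Omega$, optional stopping gives $\mathbb E(\tau_x\wedge s)\le q(x)$. The stopped motion therefore converges in $L^2$, and passing to the limit gives

$$\mathbb E\tau_x=q_+(x),\qquad\mathbb E\|x+W_{\tau_x}\|^2=\|x\|^2+nq_+(x).\tag{B.2}$$

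These identities are trivial outside $\Omega$.

For $U\in\mathcal S$, define $U'(x)=\mathbb E\,U(x+W_{\tau_x})$. This function is even and homogeneous of degree two. It equals $U$ outside $\Omega$ and is harmonic in $\Omega$. Also $U'\ge U$, because $U(x+W_s)$ is a submartingale and $U$ has quadratic growth.

To prove continuity, let $q(y)=0$. By symmetry, $\mathbb P(q(y+W_s)<0)\ge\frac12\mathbb P(q(W_1)<0)>0$ for every $s>0$. Blumenthal's zero-one law and the strong Markov property then show that $\tau_x$ is almost surely also the entrance time of the open set $\{q<0\}$. Hence $x_j\to x$ implies $\tau_{x_j}\to\tau_x$ almost surely. The variables $|U(x_j+W_{\tau_{x_j}})|$ are dominated by a constant multiple of $\|x_j+W_{\tau_{x_j}}\|^2$. These bounds converge almost surely, and by (B.2) their means converge to the mean of the limit. Generalized dominated convergence gives $U'(x_j)\to U'(x)$.

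The local sub-mean-value inequality for $U'$ holds inside $\Omega$ by harmonicity. It holds at the other points because $U'\ge U$ with equality there. Thus $U'\in\mathcal S$.

*Step 3: one exit increases $\Phi$ only slightly.* Put $U_T(x)=\|x\|^2/n$. The function $q+U_T$ is harmonic, so $q_+=\max(q+U_T,U_T)-U_T$ belongs to $\operatorname{span}\mathcal S$. If $g\in\operatorname{span}\mathcal S$ vanishes outside $\Omega$, the definition of $\mathcal E$ gives

$$\mathcal E(U',g)=0,\qquad\mathcal E(q_+,g)=\langle g\rangle.\tag{B.3}$$

Let $h=U'-U$ and $\beta=\langle h\rangle$. The first identity gives

$$\mathcal E(U',U')=\mathcal E(U,U)-\mathcal E(h,h).$$

The function $h-(\beta/\kappa)q_+$ has mean zero, so its energy is nonnegative by (B.1). Expanding with (B.3) gives $\mathcal E(h,h)\ge\beta^2/\kappa$. Therefore

$$\Phi(U')-\Phi(U)\le4\beta\langle U\rangle-\left(\frac1\kappa-2\right)\beta^2\le\frac{4\kappa}{1-2\kappa}\langle U\rangle^2.$$

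By (B.1), it follows that

$$\Phi(U')\le\frac{1+2\kappa}{1-2\kappa}\,\Phi(U).\tag{B.4}$$

*Step 4: iteration.* We have $\langle U_T\rangle=1$ and $\mathcal E(U_T,U_T)=-1$, so $\Phi(U_T)=1$. Define $U_t=U_{t+1}'$ using the cone $\Omega_t$. Induction with (B.2) shows that $\mathbb E\tau_T<\infty$. The strong Markov property gives

$$\langle U_0\rangle=\frac1n\,\mathbb E\|w(\tau_T)\|^2=1+\mathbb E\tau_T.$$

The lemma follows from $\langle U_0\rangle^2\le\Phi(U_0)$ and (B.4). $\square$

## Appendix C. A result on covers.

A *one-in-three formula* has $n$ Boolean variables and a list of clauses, each consisting of three distinct unnegated variables. It is satisfiable if some assignment makes exactly one variable in each clause equal to $1$. Deciding this is NP-complete [18]. Its *size* $L$ is one plus the total number of variables and clauses.

LEMMA C.1. *Given such a formula and an integer $k\ge20$, one can construct, in time polynomial in $L$ and $k$, at most $18Lk^d$ rational rows on $\mathbb K^{n+1}$ with norms in $[1,2]$ and with the following properties.*

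1. *If the formula is satisfiable, some unit vector $\xi$ has $|g\xi|\ge1/(13L)$ for every row $g$.*
2. *If it is unsatisfiable, the rows form a $(3/k)$-cover.*

*Proof.* Write $x=(x^0,\dots,x^n)$. To each variable attach the form $\ell(x)=x^i$ and the allowed set $\{0,1\}$. To each clause attach the sum $\ell(x)$ of its three coordinates and the allowed set $\{1\}$. For each $\ell$, include the row

$$x\mapsto\alpha x^0+\beta\ell(x)$$

whenever $(\alpha,\beta)\in\mathcal N_k$ satisfies $|\alpha+\beta j|\ge1/13$ for all allowed $j$. The bounds on the number and norms of the rows are immediate. A satisfying assignment, preceded by $x^0=1$ and normalized, gives the first property.

For the second, suppose that some $x$ has $|gx|>(3/k)\|x\|$ for every included row. Fix $\ell$, and choose $(\alpha,\beta)$ from (4.1) for the pair $(x^0,\ell(x))$. Since $|\ell(x)|\le\sqrt3\|x\|$, this row was not included. Hence $|\alpha+\beta j|<1/13$ for some allowed $j$, which forces $|\beta|\ge12/13$.

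Put $\Delta=|\ell(x)-jx^0|$. Since $\sqrt2/k\le1/13$,

$$\tfrac{12}{13}\Delta\le|\alpha x^0+\beta\ell(x)|+\tfrac1{13}|x^0|\le\tfrac1{13}\left(2|x^0|+\Delta\right).$$

Thus $\Delta\le|x^0|/5$ for every $\ell$. If $x^0=0$, this gives $x=0$, which is impossible. So we may scale to $x^0=1$. Every $x^i$ is then within $1/5$ of a Boolean value, and every clause sum is within $1/5$ of $1$. After rounding the variables, each clause sum is an integer within $4/5$ of $1$. The formula is therefore satisfiable. $\square$
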